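# Approximating multiple knapsack with o(1/ε) bins in time 2^{(1+o(1))/ε}

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the base of the exponential running time of approximation schemes for the multiple knapsack problem (MKP). Jansen's scheme runs in time $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}+poly(n)$. For $m=o(1/\epsilon)$ bins of arbitrary capacities, we give a deterministic $(1-\epsilon)$-approximation with running time $2^{(1+o(1))/\epsilon}+poly(n)$. A smaller base would give an exact algorithm with base below 2 for bin packing with $o(n)$ bins. Under the same restriction on $m$, the time drops to $2^{o(1/\epsilon)}+poly(n)$ if the profit of one further item may be lost. For every fixed $m$, we prove that the best base for approximating MKP equals the best base for solving bin packing with $m$ bins exactly. For $m=\Omega(1/\epsilon)$ our bound is only $2^{O(m)}+poly(n)$.

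## 1 Introduction

An instance of the multiple knapsack problem (MKP) consists of a set $A$ of $n$ items and a set $B$ of $m$ bins. An item $a$ has positive rational values $size(a)$ and $profit(a)$, and every bin has its own capacity. We look for a most profitable set of items that can be distributed over the bins within their capacities. We write $OPT$ for its profit and $p_{\max}$ for the largest profit of an item.

A polynomial-time approximation scheme (PTAS) finds, for each fixed $\epsilon\in(0,1)$, a solution of profit at least $(1-\epsilon)OPT$ in polynomial time. It is efficient (an EPTAS) if the degree of the polynomial does not depend on $\epsilon$. Below, bounds containing $poly(n)$ count arithmetic operations, $|I|$ is the input length, and logarithms are binary.

**Results.** Unless P=NP, the running time cannot be polynomial in $1/\epsilon$, even for two equal bins [4, 5]. The first PTAS is due to Kellerer [16] for equal capacities and to Chekuri and Khanna [5] in general. Jansen gave an EPTAS [13] and then reduced its running time to $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}+poly(n)$ [14]. For $m\le1/\epsilon$ he obtained $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}n$.

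With unit profits and $\epsilon=1/(n+1)$, any such scheme solves bin packing exactly. Jansen, Land and Land [15] excluded time $2^{o(1/\epsilon)}poly(|I|)$ under the exponential time hypothesis. A refutation of that hypothesis has since been announced [19], but the comparison with bin packing is unconditional. Bin packing can be solved in time $2^npoly(|I|)$, and with a smaller base for each fixed $m$ [18]. To our knowledge, no unconditional algorithm with a fixed base below 2 covers all $m=o(n)$; see [6].

We show that with few bins, approximation costs essentially no more than this bound for $1/\epsilon$ items. Put
$$\Delta=m+(\epsilon m)^{1/600}/\epsilon .$$

**Theorem 1.1** *There is a deterministic algorithm for MKP that finds a solution of profit at least $(1-\epsilon)OPT$ in time $2^{1/\epsilon+O(\Delta)}+poly(n)$. For $m=o(1/\epsilon)$ this is $2^{(1+o(1))/\epsilon}+poly(n)$.*

The leading term of the exponent disappears if we give up one more item.

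**Theorem 1.2** *There is a deterministic algorithm for MKP that finds a solution of profit at least $(1-\epsilon)OPT-p_{\max}$ in time $2^{O(\Delta)}+poly(n)$. For $m=o(1/\epsilon)$ this is $2^{o(1/\epsilon)}+poly(n)$.*

For example, if $n$ items fit into $o(n)$ bins, then all but one of them can be packed into those bins in time $2^{o(n)}$.

For fixed $m$, let $\mathrm{mk}(m)$ be the infimum of all $x>0$ such that MKP with $m$ bins has an approximation scheme with running time $2^{x/\epsilon}poly(|I|)$. Let $\mathrm{bp}(m)$ be the infimum of all $x>0$ such that a packing of $n$ items into $m$ equal bins can be found, when one exists, in time $2^{xn}poly(|I|)$.

**Theorem 1.3** *For $m\le\epsilon^{-1/1000}$, computing a $(1-\epsilon)$-approximation for MKP reduces in time $2^{o(1/\epsilon)}poly(|I|)$ to exact bin packing instances with $m$ bins and at most $(1+o(1))/\epsilon$ items. For every fixed $m$ we have $\mathrm{mk}(m)=\mathrm{bp}(m)$, both for deterministic and for randomized algorithms.*

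Known exact algorithms then give a randomized scheme with base below 2 for every fixed $m$, and randomized time $2^{(0.49+o(1))/\epsilon}poly(|I|)$ for two bins. The closest result of this kind is the equivalence of two-dimensional vector knapsack and $k$-SUM, due to Bringmann, Kulik and Węgrzycki [3].

Theorem 1.1 improves the general bound of [14] when $m=o(\epsilon^{-1}\log^4(1/\epsilon))$. It does not do so for all $m$, and we obtain base 2 only for $m=o(1/\epsilon)$. The constants in the lower-order terms are large and have not been optimized.

**Techniques.** The algorithm is a dynamic program over sets of items, in the style of Held and Karp [11]. At most about $1/\epsilon$ items of high profit are tracked individually. The other items are sorted by size within profit ranges, and we allow only sets that form few intervals in these lists.

The main work is to show that this restriction loses little profit. We give up a few items, only one of which may be expensive, and turn the freed space into slack spread over the bins. We then use the slack to exchange items of similar size, until the bins can be ordered so that every prefix occupies few intervals. Removing items to create slack is also a step in [3], by a different argument.

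We use four known tools: guessing by profit classes [5], linear grouping [7], Goemans' description of the permutahedron by a sorting network [9], and Beck–Fiala rounding [2].

**Organization of the paper.** Section 2 reduces the set of items. Section 3 proves the structural result. Section 4 gives the dynamic program and proves Theorems 1.1 and 1.2. Section 5 proves Theorem 1.3.

## 2 Candidate Items and Hard Items

Let $k$ be an integer and $1/\delta$ a power of two. We assume $\delta\le\delta_0$, where $1/\delta_0$ is a sufficiently large absolute power of two, and
$$m\le\delta^{600}k,\qquad k\le OPT\le(1+\delta)k. \tag{1}$$
Section 4 explains how to choose the parameters and scale the profits so that (1) holds. Items that fit into no bin are deleted. Our aim is a solution of profit at least $OPT-1$. The algorithm has three steps.

1. Merge the items of tiny profit and round all profits.
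2. Guess a small set $C$ of candidates and a set $H\subseteq C$ of hard items.
3. Run a dynamic program over all subsets of $H$ and a restricted family of subsets of $C\setminus H$.

### 2.1 Rounding the profits

An item has *level* $e\in\mathbb Z$ if its profit lies in $[2^{-e},2^{1-e})$.

**Lemma 2.1** *By merging items, deleting items and decreasing profits, we can ensure that all profits lie in $[\delta/(2m),2k]$ and that each profit of level $e$ is a multiple of $2^{-e}\delta/k$. The optimum decreases by at most $5\delta$.*

**Proof:** Call an item tiny if its profit is below $\delta/m$. Sort the tiny items by non-increasing ratio of profit to size. Merge consecutive ones into chunks with profit in $[\delta/m,2\delta/m)$, and delete the remainder, which has profit below $\delta/m$.

Lay the tiny items along a line in this order. From its beginning, cut off $m$ pieces whose lengths are the spaces that an optimal solution uses for tiny items in the $m$ bins. The fractional profit of these pieces is at least the profit of the tiny items in that solution. Keep the chunks that lie inside one piece. We lose at most $m$ chunks and the remainder, hence profit at most $3\delta$.

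Rounding the profits down as stated preserves the levels and loses at most $(\delta/k)OPT\le2\delta$. ∎

From now on we work with the rounded instance. It has $O(\log k)$ levels, and sums of profits up to $2k$ take only $poly(k)$ values. Fix an order of all items by non-increasing size. All lists of items use this order unless stated otherwise.

A *class* consists of all items with one profit value. By exchanging items of equal profit, we obtain an optimal solution $S^*$ of the rounded instance that takes a final segment of every class. We fix $S^*$ and a packing of it.

### 2.2 Guessing the candidates

Put $L_e=((1+|e|)/\delta)^3$.

**Lemma 2.2** *We can list $2^{O(\delta k)}$ sets $C$, each with at most $L_e2^{e+1}k$ items of level $e$ for every $e$, such that one of them contains $S^*$.*

**Proof:** Divide the $k/\delta$ possible classes of level $e$ into $d_e=\lceil k/(\delta L_e)\rceil$ bundles of at most $L_e$ classes. For each bundle, guess how many of its items belong to $S^*$. From every class of the bundle, keep that many last items, or all items if there are fewer.

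The correct numbers for level $e$ sum to at most $2^{e+1}k$, and we consider only guesses with this property. This gives the bound on $C$. The number of guesses for level $e$ is at most $(3(1+2^{e+1}k/d_e))^{d_e}$. The logarithm of the total number is therefore at most
$$\sum_e\Big(\frac{\delta^2k}{(1+|e|)^3}+1\Big)\,O\big(|e|+\log(1/\delta)\big)=O\big(\delta^2k\log(1/\delta)+\log^2k\big)=O(\delta k).\qquad∎$$

Fix such a set $C\supseteq S^*$ and split it into lists by profit:

- $C_1$ has the profits above $1-7\delta$;
- $C_2$ has the profits in $[\delta^2,1-7\delta]$;
- for $3\le i\le\log k$, $C_i$ has the profits in $[2^{2-i}\delta^2,2^{3-i}\delta^2)$.

These lists cover $C$ by Lemma 2.1. Define
$$K_i=\lceil2^{i-1}/i^2\rceil,\qquad N_i=(i/\delta)^8K_ik,\qquad g_i=(i/\delta)^{12}.$$
Note that $K_1=K_2=1$.

**Lemma 2.3** *We have $\sum_i1/g_i\le1/2$, and for every $i\le\log k$,*
$$|C_i|\le N_i,\qquad N_i\ge g_i^{43}\max\{m,K_i\},\qquad\lceil\log(K_ig_i^{32})\rceil^2\le g_i .$$

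**Proof:** Summing Lemma 2.2 over $e\le2\log(1/\delta)$ gives $|C_1\cup C_2|=O(\delta^{-5}\log^3(1/\delta)k)\le\delta^{-8}k$. For $i\ge3$ the list $C_i$ has level $e=i-2+2\log(1/\delta)$, and $1+e\le i/\delta$. Hence $|C_i|\le i^3\delta^{-8}2^{i-1}k\le N_i$.

The second inequality says $K_ik\ge(i/\delta)^{508}\max\{m,K_i\}$. By (1) and $i\le\log k$ we have $k\ge\delta^{-508}k^{92/600}\ge(i/\delta)^{508}$. Since $i^{508}/K_i$ is bounded by an absolute constant, we also have $K_ik/m\ge K_i\delta^{-600}\ge(i/\delta)^{508}$. The remaining claims follow from $\log K_i\le i$ and the choice of $\delta_0$. ∎

### 2.3 Guessing the hard items

Cut $C_1$ into *parcels* of $\delta^{-10}$ consecutive items; the last may be shorter. Rank the items of each parcel by non-increasing profit, with ties broken in a fixed way. A parcel is *settled* if $S^*$ takes a prefix of this ranking, possibly empty. Otherwise it is *open*. An open parcel contains items $a\in S^*$ and $a'\notin S^*$ with $profit(a')\ge profit(a)$.

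The set $H^*$ of *hard items* consists of the items of $S^*$ in settled parcels. Then
$$|H^*|\le\frac{(1+\delta)k}{1-7\delta}\le(1+9\delta)k. \tag{2}$$
There are at most $\delta^2k+1$ parcels, and $H^*$ is determined by one prefix length for each, with length zero for an open parcel. So $2^{O(\delta k)}$ guesses suffice to find $H^*$.

## 3 Packings with Few Runs

Let $H$ be either $H^*$ or $\emptyset$. Put $E=C\setminus H$ and $E_i=C_i\setminus H$. A *run* of a subset of a list is a maximal interval of the list that is contained in the subset. Define
$$r_i=\frac{24N_i}{g_iK_i}=24(\delta/i)^4k .$$

**Theorem 3.1** *There are a feasible packing of a set $S$ with $H\subseteq S\subseteq C$, a numbering of the bins, and sets $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_m=E$ with the following properties.*

- *The items of $S\setminus H$ in bin $j$ belong to $F_j\setminus F_{j-1}$.*
- *Every $F_j$ has at most $r_i$ runs in $E_i$, for every $i$.*
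- *(a) For the choice $H=H^*$, we have $profit(S)\ge OPT-1$. (b) For the choice $H=\emptyset$, we have $profit(S)\ge OPT-1-p_{\max}$.*

This is an existence statement, so the construction may use $S^*$. The items of $H$ stay in their bins. We replace all other items of $S^*$ by slots and proceed as follows.

1. Make a few slots smaller, which creates slack.
2. Order the bins by slack, and permute the positions of nearby slots.
3. Apply linear grouping to the slots and fill them with items again.

Let $q_{ij}$ be the number of items of $S^*\cap E_i$ in bin $j$. Give bin $j$ the weight $W_j=1/(2m)+\sum_iq_{ij}/(g_iN_i)$. Then
$$\sum_jW_j\le1,\qquad W_j\ge\frac1{2m},\qquad q_{ij}\le g_iW_jN_i. \tag{3}$$

When we consider one list $E_i$, we omit the index $i$ and put
$$\ell=Kg^{32},\qquad R=g^3,\qquad\gamma=g^{-39},\qquad\beta=g^{-42}.$$
Let $v_1,\dots,v_{n'}$ be the items of $S^*\cap E_i$, so $n'\le N$. A *slot* belongs to a fixed bin and has a *position* $x\in\{1,\dots,n'\}$, which we may change. Its size is $size(v_x)$, so later positions have smaller or equal sizes. Initially there is one slot at each position $x$, and it belongs to the bin of $v_x$.

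Cut the positions into *blocks* $1,2,\dots$ of length $\ell$; the last may be shorter. Let $w_b$ be the difference between the largest and the smallest size in block $b$.

### 3.1 Creating slack

Some blocks are *forbidden*. In every list we forbid the last $R+2$ blocks, or all blocks if there are fewer. By Lemma 2.3 they contain at most $N/g$ positions.

In case (a) we cannot afford to lose an item of list 1. There we will exchange items instead, and we also forbid the blocks where this is expensive.

**Lemma 3.1** *Consider list 1 in case (a). There are pairwise distinct items $a_b\in S^*\cap E_1$ and $a'_b\in E_1\setminus S^*$, one pair for each full block $b$, such that $a_b$ lies in block $b$ and $a'_b$ is no larger than any item of an earlier block. After forbidding further blocks with at most $3N/g$ positions, every non-forbidden block $b$ satisfies $b\ge2$ and*
$$profit(a_{b-1})-profit(a'_{b+R+1})\le2g^5\ell/N .$$

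**Proof:** Take the parcel of the $\delta^{-10}$-th item of block $b$. It is open. Since $\ell\ge2\delta^{-10}$, all its items from $S^*$ lie in block $b$. Choose $a_b\in S^*$ and $a'_b\notin S^*$ in this parcel with $profit(a'_b)\ge profit(a_b)=:\pi_b$. Different blocks use different parcels.

An item $v$ of an earlier block precedes the parcel, so $a'_b$ could replace it in the packing. The optimality of $S^*$ gives $profit(v)\ge profit(a'_b)\ge\pi_b$. Hence $\pi_b$ is non-increasing in $b$, and $(b-1)\ell\pi_b\le2k$.

Forbid the blocks before $b_0=2+\lceil N/(g\ell)\rceil$. They contain at most $2N/g$ positions, and $\pi_{b_0-1}\le2kg/N\le g$. For the blocks not yet forbidden, the numbers $\kappa_b=\pi_{b-1}-\pi_{b+R+1}$ are non-negative. Their sum telescopes to at most $(R+2)g\le2g^4$. So at most $N/(g\ell)$ blocks have $\kappa_b>2g^5\ell/N$, and we forbid these as well. The difference in the statement is at most $\kappa_b$. ∎

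For a non-forbidden block $b$, let $D_b$ be the size at the last position of block $b$ minus the size at the last position of block $b+R$. Thus
$$D_b\ge w_{b'}\qquad\text{for }b<b'\le b+R. \tag{4}$$
To *lower* a slot of block $b$ means to move it to the last position of block $b+R$. This decreases its size by at least $D_b$.

Bin $j$ gets the quota $u_j=\lfloor\gamma W_jN\rfloor$. By (3) and Lemma 2.3 we have $\gamma W_jN\ge1$, so $u_j\ge\gamma W_jN/2$. Go through the non-forbidden blocks by non-increasing $D_b$, and examine the original slots of each block one by one. Lower a slot of bin $j$ in block $b$ if, so far,

- fewer than $u_j$ slots of bin $j$ have been lowered in this list, and
- fewer than $K$ slots have been lowered from the blocks $b-R,\dots,b+R$.

Call block $b$ *crowded* if the second condition fails for it at the end of the process. We run this process for every list. Let $\sigma_j$ be the resulting decrease of the load of bin $j$, summed over all lists.

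**Lemma 3.2** *The following hold in every list.*

1. *At most $\gamma N$ slots are lowered, and at most $K$ of them come from any $R+1$ consecutive blocks.*
2. *The crowded blocks contain at most $N/g$ positions.*
3. *If block $b$ is neither forbidden nor crowded and has an unlowered slot of bin $j$, then $\sigma_j\ge u_jD_b$.*

**Proof:** The quotas sum to at most $\gamma N$. Among the slots lowered from $R+1$ given consecutive blocks, consider the one lowered last. The second condition shows that fewer than $K$ came before it. This proves the first claim.

Each lowered slot is counted in the second condition of at most $2R+1$ blocks. Hence the crowded blocks contain at most $\ell(2R+1)\gamma N/K\le3N/g^4\le N/g$ positions.

In the third claim, the second condition held when the slot was examined. So bin $j$ had already filled its quota, using blocks $b'$ with $D_{b'}\ge D_b$. ∎

### 3.2 Two rearrangement lemmas

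The first lemma makes a coloring nearly contiguous while almost preserving its partial sums. A *stretch* of a colored list is a maximal monochromatic interval.

**Lemma 3.3** *Consider a non-decreasing list of at most $\ell$ numbers from an interval of length $w$, colored with at most $G$ colors. Let $z$ divide $\ell$. The list can be recolored so that*

- *every color keeps its cardinality,*
- *there are at most $2zG$ stretches, and*
- *for every color and every $t$, the sum of its $t$ smallest numbers grows by at most $3\ell w/z^{3/2}$.*

**Proof:** Make at most $z-1$ cuts by cardinality and at most $z-1$ cuts by value. This gives at most $2z$ pieces, each with at most $\ell/z$ numbers that differ by at most $w/z$. We recolor the pieces in increasing order, preserving the cardinality of every color in every piece.

Let the vector $X$ record, for each color, the change of its sum over the pieces treated so far. In the next piece give each color an interval, where colors with larger entries of $X$ receive smaller numbers. Let $Y$ be the vector of changes in this piece. Our choice minimizes $X\cdot Y$, and the old coloring has $Y=0$. Hence $X\cdot Y\le0$ and $\|X+Y\|_2^2\le\|X\|_2^2+\|Y\|_2^2$. Since $\|Y\|_2\le\|Y\|_1\le\ell w/z^2$, we always have $\|X\|_2\le\sqrt{2z}\,\ell w/z^2$.

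In both colorings, the $t$ smallest numbers of a color consist of all its numbers in the same initial pieces and equally many from the next piece. Their sum grows by at most $(\sqrt{2z}+1)\ell w/z^2\le3\ell w/z^{3/2}$. ∎

The second lemma turns bounds on partial sums into bounds on the loads of individual bins.

**Lemma 3.4** *Suppose some slots are divided into groups of at most $\ell$ slots. A group with $h$ slots has bounds $x_1\le\dots\le x_h$, one for each slot, and values $y_1\le\dots\le y_h$ with*
$$y_1+\dots+y_t\le x_1+\dots+x_t\qquad(t=1,\dots,h).$$
*Let $\omega_j\ge0$ be at least $y_h-y_1$ for every group with a slot in bin $j$. Then the values of each group can be assigned bijectively to its slots so that every bin $j$ receives at most the sum of its bounds plus $2\lceil\log\ell\rceil^2\omega_j$.*

**Proof:** We first recall a classical fact on majorization [10]: the convex hull of the permutations of $y$ contains a point $y^{(0)}\le x$. Otherwise there is a separating vector $\lambda\ge0$ with $\lambda\cdot y'>\lambda\cdot x$ for every permutation $y'$ of $y$. Let $\lambda^\downarrow$ be its non-increasing rearrangement. Summation by parts and the rearrangement inequality give $\lambda^\downarrow\cdot y\le\lambda^\downarrow\cdot x\le\lambda\cdot x$, a contradiction.

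Next we follow Goemans [9]. Take a sorting network with $d=\lceil\log\ell\rceil^2$ layers of disjoint comparators [1], whose wires are the slots of the group. Write $y^{(0)}$ as a weighted average of permutations of $y$, and run each of them through the network. Let $y^{(s)}$ be the average after layer $s$, so that $y^{(d)}=y$.

Suppose a comparator has average inputs $(a,a')$ and average outputs $(u,u')$, where $u$ is the minimum output. Then $a+a'=u+u'$ and $u\le\min\{a,a'\}$. Hence $(a,a')=(1-t)(u,u')+t(u',u)$ for some parameter $t\in[0,1]$. Treating all groups together, we obtain
$$y^{(0)}=T_1T_2\cdots T_d\,y,$$
where $T_s$ performs disjoint fractional swaps and maps $y^{(s)}$ to $y^{(s-1)}$.

We replace $T_1,\dots,T_d$, in this order, by permutation matrices $P_1,\dots,P_d$. In step $s$, the bin totals of $P_1\cdots P_{s-1}T_sy^{(s)}$ are affine functions of the parameters of $T_s$. Each parameter affects two slots of one group, and hence at most two bins. Its coefficient for bin $j$ is at most $\omega_j$ in absolute value.

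We round the parameters as in [2]. If $f\ge1$ of them are fractional, then at most $2f/3<f$ bins are affected by three or more fractional parameters. So we can move the fractional parameters, keeping the totals of those bins fixed, until one more parameter becomes 0 or 1. Repeat this until none is fractional. The total of bin $j$ starts to change only when at most two fractional parameters affect it. It therefore changes by at most $2\omega_j$ in each of the $d$ steps. ∎

### 3.3 Rearranging the slots

Number the bins so that $\sigma_j/W_j$ is non-decreasing in $j$. This numbering is common to all lists. Now fix one list again and put
$$\tau_j=\frac{\sigma_j}{g^2W_jN}.$$
We will allow each slot of bin $j$ to grow by $\tau_j$ on average. Note that $\tau_1\le\dots\le\tau_m$.

Cut the sequence of bins greedily into intervals, called *colors*. An interval starts with one bin and is extended as long as it would hold at most $N/g$ slots of this list. Thus a color is a single bin or has at most $N/g$ slots. Two consecutive colors together have more than $N/g$ slots, so there are at most $3g$ colors. A slot has the color of its bin. Let $\theta_c$ be the largest $\tau_j$ in color $c$.

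A non-forbidden block $b$ is *smooth* if $w_b\le2D_b$, and *steep* otherwise. A steep block is *bad* if $\beta D_b\le\theta_c<w_b$ for some color $c$. A block is *good* if it is not forbidden, not crowded and not bad.

**Lemma 3.5** *The blocks that are not good contain at most $6N/g$ positions.*

**Proof:** Forbidden and crowded blocks contain at most $5N/g$ positions.

Among $R$ consecutive blocks, let $b_1<\dots<b_t$ be bad because of the same color $c$, and suppose $t\ge2$. By (4) and steepness, $D_{b_s}\ge w_{b_{s+1}}>2D_{b_{s+1}}$ for $s<t$. Therefore
$$\theta_c/\beta\ge D_{b_1}\ge2^{t-2}w_{b_t}>2^{t-2}\theta_c .$$
This forces $\theta_c>0$ and $t\le2+42\log g$.

All blocks are covered by at most $2N/(R\ell)$ sets of $R$ consecutive blocks. So the bad blocks contain at most $(2N/R)\cdot3g(2+42\log g)\le N/g$ positions. ∎

**Lemma 3.6** *We can permute the positions of the unlowered slots within each good block, and declare all but at most $10N/g$ slots* regular, *such that*

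1. *the load of bin $j$ grows by at most $2\sigma_j/g$, and*
2. *the regular slots have distinct positions and, sorted by position, form at most $6N/(gK)$ stretches.*

**Proof:** In a good block $b$ we consider only the unlowered slots and their positions. If one of these slots belongs to bin $j$, Lemma 3.2 gives
$$\tau_j\ge\frac{\gamma D_b}{2g^2}\ge2\beta D_b. \tag{5}$$

*Steep blocks.* Let $c$ be the first color that occurs in the block. By (5) we have $\theta_c\ge\beta D_b$. The block is not bad, so $\theta_c\ge w_b$. Hence $\tau_j\ge w_b$ for all bins of later colors.

Give the slots of color $c$ the last positions, keeping their relative order. None of them grows. Give every other color an interval of the remaining positions. A slot of bin $j$ then grows by at most $\tau_j$, and the block has at most $3g$ stretches.

*Smooth blocks.* Here (5) gives $\beta w_b\le\tau_j$. Color each position by its slot. For each color, set aside its last $t_0=\ell/g^2$ positions, or all of them if there are fewer. These keep their color. Recolor the other positions by applying Lemma 3.3 to their sizes with $z=g^{30}$. They then form at most $6g^{31}$ stretches, and the partial sums grow by at most $3\ell w_b/g^{45}\le t_0\beta w_b$.

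Fix a color. Let $x'_1\le\dots\le x'_h$ be the old sizes of its slots in the block. Let $y_1\le\dots\le y_h$ be the sizes at the positions that now have this color, including those set aside. Then
$$\sum_{s\le t}y_s\le\sum_{s\le t}(x'_s+\beta w_b)\qquad(t=1,\dots,h).$$
For $t\le t_0$ this holds because the $t$ smallest old sizes are still present. For $t>t_0$, use the $t_0$ positions set aside together with the $t-t_0$ smallest recolored sizes.

Apply Lemma 3.4 once to all smooth good blocks, with one group for each block and color, bounds $x'_s+\beta w_b$, and $\omega_j=\tau_j/\beta$. This gives every slot a position of its own color.

*Loads.* Lemma 2.3 gives $\lceil\log\ell\rceil^2\le g$. By (3), the load of bin $j$ grows in total by at most
$$q_j\tau_j+\frac{2g\tau_j}{\beta}\le\frac{\sigma_j}g+\frac{4g^{41}m}{N}\sigma_j\le\frac{2\sigma_j}g .$$

*Regular slots.* A slot is irregular if it was lowered, lies in a block that is not good, or has been assigned a position that was set aside. There are at most $\gamma N+6N/g+3gt_0N/\ell\le10N/g$ such slots. The other slots form at most $6g^{31}$ stretches in each of at most $N/\ell$ good blocks. ∎

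Apply Lemma 3.6 to every list. The load of bin $j$ first fell by $\sigma_j$ and has now grown by at most $\sum_i2\sigma_j/g_i\le\sigma_j$. So the slots and the items of $H$ still fit into their bins.

### 3.4 Linear grouping and refilling the slots

In each list, sort the regular slots by position and cut them into *cells* of $K$ consecutive slots; the last cell may be smaller. Do the same, separately, with the irregular slots. Move every slot to the last position occurring in its cell. No slot grows.

Now form the *slot sequence* of the list. Order the cells by position, and order the slots inside each cell by bin number.

**Lemma 3.7** *For every $x\le n'$, at least $x-(3K-2)$ slots have position at most $x$. For every $j$, the slots of the bins $1,\dots,j$ form at most $24N/(gK)$ runs in the slot sequence.*

**Proof:** Initially $x$ slots have position at most $x$. The slots lowered past $x$ come from $R+1$ consecutive blocks, so there are at most $K$ of them. Lemma 3.6 does not change the multiset of positions. Each of the two groupings moves at most $K-1$ slots past $x$. This proves the first claim.

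Mark the slots of the bins $1,\dots,j$. In every cell the marked slots come first. At most one color has both marked and unmarked slots. That color is not a single bin, so it has at most $N/g$ slots.

Consider first the regular cells alone. A run starts at the beginning of a cell that has a marked slot. That cell is either the first one or follows a cell with an unmarked slot. There are two cases.

- The cell and its predecessor lie in one stretch of Lemma 3.6. Then the predecessor is a full cell of the partly marked color. This happens at most $N/(gK)$ times.
- The cell or its predecessor contains the first slot of a stretch. This happens at most $12N/(gK)$ times.

There are at most $10N/(gK)+1\le11N/(gK)$ irregular cells. Inserting one of them adds at most one run, since its marked slots come first. ∎

**Proof of Theorem 3.1:** Consider any list other than list 1 in case (a). Discard its first $3K-2$ items $v_x$, or all of them if there are fewer. Put $v_{t+3K-2}$ into the $t$-th slot of the slot sequence. It fits by Lemma 3.7. The losses are as follows.

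- List 2 loses at most one item, of profit at most $1-7\delta$.
- The lists $i\ge3$ lose at most $\sum_{i\ge3}3K_i2^{3-i}\delta^2=O(\delta^2)\le\delta$.
- In case (b), list 1 loses at most one item. It is not a merged chunk, so its profit is at most $p_{\max}$.

Now consider list 1 in case (a). Here $K=1$, so grouping moves no slot, and at most one slot was lowered from each block. For every block $b$ from which a slot was lowered, replace the item $a_{b-1}$ by $a'_{b+R+1}$. By Lemmas 3.1 and 3.2, this loses profit at most $\gamma N\cdot2g^5\ell/N=2/g^2\le\delta$.

Suppose a lowering from block $b$ takes a slot from size at least $\xi$ to size below $\xi$. Then $size(a_{b-1})\ge\xi>size(a'_{b+R+1})$. Moreover, no replacement increases a size. So for every $\xi$, the new set has at most as many items of size at least $\xi$ as there are slots of size at least $\xi$. Its $t$-th item therefore fits into the $t$-th slot, and we put it there.

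Let $S$ consist of $H$ and the items placed in slots. Including Lemma 2.1, the loss in case (a) is at most $5\delta+(1-7\delta)+\delta+\delta=1$. In case (b) it is at most $1+p_{\max}$.

Finally, label each item of $S\cap E_i$ with the number of its bin. Every other item of $E_i$ copies the label of the nearest preceding item of $S\cap E_i$, or of the first such item if none precedes it. If $S\cap E_i$ is empty, use label 1. Let $F_j$ be the set of items with label at most $j$. The slots were filled in order, so Lemma 3.7 shows that $F_j$ has at most $r_i$ runs in $E_i$. ∎

## 4 Instances of MKP with Few Bins

Let $\mathcal F$ be the family of subsets of $E$ that have at most $2r_i$ runs in $E_i$ for every $i$.

**Lemma 4.1** $|\mathcal F|\le2^{O(\delta k)}$.

**Proof:** Within $E_i$, such a set is determined by at most $4r_i$ boundaries among at most $N_i+1$ places. Since $N_i/r_i=g_iK_i/24$, there are at most $(g_iK_i)^{4r_i}$ choices. Hence
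$$\log|\mathcal F|\le\sum_i96(\delta/i)^4k\,\big(i+12\log(i/\delta)\big)=O(\delta k).\qquad∎$$

**Lemma 4.2** *Given $C$ and $H$, we can compute a feasible packing in time $2^{|H|+O(\delta k)}$. For the correct guesses, its profit is at least that of the set $S$ in Theorem 3.1.*

**Proof:** A state consists of the set $J$ of opened bins, the current bin $j\in J$, a set $U\subseteq H$, a set $F\in\mathcal F$, and the profit $P\le2k$ packed so far. The items of $U\cup F$ are no longer available. We start with any one opened bin and no items. There are three kinds of moves.

- Add an item of $H\setminus U$ to $U$ and pack it into bin $j$.
- Add an item of $E\setminus F$ to $F$, provided the new set lies in $\mathcal F$. Either pack this item into bin $j$ or discard it.
- Open a bin outside $J$ and make it the current bin, with load zero.

An item may be packed only if it fits. For each reachable state we store the least possible load of the current bin, since a smaller load never prevents a move. Every move increases $|J|+|U|+|F|$, so we process the states in that order. We return a packing with the largest reachable $P$.

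There are at most $2^{m+|H|}|\mathcal F|\,poly(k)$ states, each with $poly(k)$ moves. By (1) and Lemma 4.1, the time is $2^{|H|+O(\delta k)}$.

To obtain the packing of Theorem 3.1, open the bins in its order. In bin $j$, pack its items from $H$. Then go through $F_j\setminus F_{j-1}$ in list order, packing the items of $S$ and discarding the others. In each list, the current set $F$ agrees with $F_j$ on an initial part and with $F_{j-1}$ on the rest. So it has at most $2r_i$ runs and lies in $\mathcal F$. ∎

**Proof of Theorems 1.1 and 1.2:** Put $k=\max\{\lceil1/\epsilon\rceil,\delta_0^{-600}m\}$. Let $\delta$ be the smallest power of $1/2$ with $m\le\delta^{600}k$. Then $\delta\le\delta_0$ and $\delta<2(m/k)^{1/600}$. Consequently $k\le1/\epsilon+O(\Delta)$ and $\delta k=O(\Delta)$.

After deleting the items that fit nowhere, we have $p_{\max}\le OPT\le np_{\max}$. For each $V=p_{\max}(1+\delta)^s\le np_{\max}$ with $s=0,1,\dots$, scale the profits by $k/V$. One of these $O(k\log(n+1))$ scalings satisfies (1). For that scaling, a loss of 1 is at most $\epsilon\,OPT$.

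For Theorem 1.1, apply Lemma 4.2 to every guess of $C$ and every guess of $H^*$ that satisfies (2). For Theorem 1.2, use every guess of $C$ and $H=\emptyset$. Return the packing with the largest original profit. Theorem 3.1 gives the two guarantees.

One scaling takes time $poly(n)+T$, where $T=2^{k+O(\delta k)}$ in the first case and $T=2^{O(\delta k)}$ in the second. We may assume $T\ge k$. If $n>T$, the total time is $poly(n)$. Otherwise there are $O(k^2)$ scalings. The factor $k^2$ is absorbed by $2^{O(\delta k)}$, and $k^2poly(n)\le k^4+poly(n)$. This gives the stated bounds. ∎

## 5 Instances of MKP with a Constant Number of Bins

If $m$ is constant, or at most a small power of $1/\epsilon$, we can guess all the sets $F_j$ at once. Only the hard items then remain to be packed.

**Proof of Theorem 1.3:** Let $m\le\epsilon^{-1/1000}$, and choose $k$ and $\delta$ as in Section 4. For small $\epsilon$ we have $k=\lceil1/\epsilon\rceil$ and $\delta m<2m(m/k)^{1/600}=o(1)$. For every scaling and every guess of $C$ and $H^*$, do the following.

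1. Guess the numbering of the bins, the nested sets $F_1,\dots,F_m\in\mathcal F$, and the profit $P_j$ of the items of $S\setminus H^*$ in each bin $j$. There are $m!\,2^{O(\delta km)}k^{O(m)}=2^{o(k)}$ choices.
2. For each $j$, use the standard knapsack dynamic program to find a subset of $F_j\setminus F_{j-1}$ with profit $P_j$ and minimum size. Pack it into bin $j$, and let $\rho_j$ be the remaining capacity. Reject the guess if no such subset fits.
3. Choose $Z>2\max_j\rho_j$. Solve the bin packing instance with $m$ bins of capacity $Z$, the items of $H^*$, and $m$ filler items of sizes $Z-\rho_j$.

Each filler is larger than $Z/2$, so every bin gets exactly one. The packings in step 3 therefore correspond to the packings of $H^*$ into the capacities $\rho_1,\dots,\rho_m$. For the correct guesses, step 2 uses no more space in any bin than the packing of Theorem 3.1 uses for $S\setminus H^*$. Step 3 then succeeds, and the profit is at least $(1-\epsilon)OPT$.

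By (2), each bin packing instance has at most $(1+9\delta)k+m=(1+o(1))/\epsilon$ items. This proves the first claim and $\mathrm{mk}(m)\le\mathrm{bp}(m)$. A randomized solver needs to succeed only for the correct guess, because all returned packings can be checked.

Conversely, give unit profits to the $n$ items of a bin packing instance and take $\epsilon=1/(n+1)$. If all items fit, a $(1-\epsilon)$-approximate solution has profit greater than $n-1$ and so packs them all. Hence $\mathrm{bp}(m)\le\mathrm{mk}(m)$. ∎

A decision algorithm suffices in step 3, since we can fix the bin of one item at a time and adjust the fillers. The randomized algorithm of [18] decides bin packing with $m$ bins in time $2^{(1-\eta_m)n}poly(|I|)$ for some $\eta_m>0$. So $\mathrm{mk}(m)<1$ for randomized algorithms and every fixed $m$.

For two bins, the question is whether some subset sum lies in a given interval. Meet in the middle [12] gives $\mathrm{mk}(2)\le1/2$ deterministically. The interval question also reduces to polynomially many Subset Sum instances with the same number of items [17], whose numbers can be shortened to polynomially many bits [8]. The preprint [20] solves such instances in randomized time $O(2^{0.49n})$. With that algorithm, two bins take randomized time $2^{(0.49+o(1))/\epsilon}poly(|I|)$.

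## 6 Remark

The restriction on $m$ is essential in two places. The dynamic program records the set of opened bins. More importantly, every bin must have enough lowered slots to pay for the rounding error in Lemma 3.4, while only a small fraction of all slots may be lowered. This fails when there are $\Theta(1/\epsilon)$ bins with only a few items each.

For equal capacities, Theorem 2.2 of [14] gives time $poly(n,1/\epsilon)$ once $m$ exceeds a suitable constant times $\epsilon^{-1}\log^2(1/\epsilon)$. In that case, only values of $m$ between $\Omega(1/\epsilon)$ and this threshold remain without a bound of $2^{(1+o(1))/\epsilon}+poly(n)$. Whether this bound holds for every number of bins is left open.
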